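# Separating Gaussian Mixtures with Unequal Covariances: When True Labels Are Harder to Fit than Random Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperplane through the origin can fit about $2d$ samples from two centred Gaussian classes in $\mathbb R^d$, whatever their covariances. We show that with $K\ge3$ classes the covariances matter, and that differences between them can make the data *harder* to separate. For balanced centred mixtures with exchangeable covariances, we express the exact separability threshold through a single spectral measure and prove that it decreases strictly in the convex order. Its possible values fill the interval $(2,\alpha_K]$, where $\alpha_K\sim K/(2\log K)$ is the threshold for uniformly random labels. When the covariances differ, randomising the labels or adding noise to the inputs therefore increases the number of samples that can be fitted. We then drop all symmetry assumptions and consider classifiers without bias. No centred Gaussian mixture with three labels is separable beyond $n/d=12/5$, and random labels attain this constant. As $K\to\infty$, random labels remain extremal to leading order.

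## 1 Introduction

Fitting random labels is a standard test of the capacity of a model [1, 2]. It is usually regarded as a hard test, since labels that depend on the inputs offer a structure to exploit. Gaussian mixtures appear to support this view. Loureiro, Sicuro, Gerbelot, Pacco, Krzakala and Zdeborová [3] derived the asymptotics of convex classifiers on $K$ clusters with arbitrary means and covariances. They then located the separability transition numerically for clusters with a common covariance $\Delta I_d$. They found that the threshold grows with $K$ and falls with the noise level $\Delta$.

Their model also lets the label be encoded in the covariance. We ask what this kind of information does to the transition. For two centred classes and no bias it does nothing, by the theorem of Wendel and Cover [4, 1]. For more classes, a degenerate example suggests otherwise. Suppose that $K$ balanced classes occupy orthogonal subspaces of dimension $d/K$. The $n/K$ points of each class must then lie in a half-space of their own subspace, which forces $n\lesssim2d$. Random labels, in contrast, can be fitted up to $n\approx Kd/(2\log K)$. We show that these two cases are the endpoints of a monotone law.

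**Model definition.** There are $K\ge3$ labels and finitely many clusters $c$, with weights $\rho_c>0$, labels $y(c)\in[K]$ and covariances $\Sigma_c$. Each of $n$ independent samples $(x_i,y_i)$ picks a cluster $c$ with probability $\rho_c$. It then has $x_i\sim\mathcal N(0,\Sigma_c)$ and $y_i=y(c)$.

Only differences between scores matter, so we work in $H=\{z\in\mathbb R^K:\sum_jz_j=0\}$, of dimension $r=K-1$. The decision cone of label $k$ and its dual are
$$\mathcal C_k=\{z\in H:z_k\ge z_j\ \forall j\},\qquad \mathcal C_k^*=\Big\{\sum_{j\ne k}a_j(e_k-e_j):a_j\ge0\Big\}.\tag{1}$$
A classifier is a linear map $W:\mathbb R^d\to H$ together with a bias $b\in H$. "Without bias" means $b=0$.

The data are *separable* if some classifier puts every score $Wx_i/\sqrt d+b$ in the interior of $\mathcal C_{y_i}$. They are *inseparable* if no $(W,b)\ne0$ puts every score in the closed cone. The unregularised cross-entropy has no minimiser in the first case and has one in the second [5].

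Let $n/d\to\alpha$. We call $\alpha^\star$ the *threshold* if, with probability tending to one (whp), the data are separable for $\alpha<\alpha^\star$ and inseparable for $\alpha>\alpha^\star$.

Our **main contributions** are as follows.

**(C1)** For exchangeable covariances, which need not commute, we give the exact threshold as a functional of one probability measure on $(0,1)$ (Theorem 2).

**(C2)** We prove that this functional decreases strictly in the convex order, and we determine its range (Theorem 3). Its maximum is the random-label threshold, attained only by asymptotically equal covariances.

**(C3)** For arbitrary centred mixtures and no bias, we prove that uniformly random labels are the easiest to fit. This holds exactly for $K=3$ and to leading order for large $K$ (Theorem 4).

**(C4)** In Section 3 we show that unequal covariances can remove the growth of the threshold with $K$ and reverse its dependence on noise.

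**Relation to previous work.** Binary separability was studied in [4, 1, 6, 7], and for Gaussian mixtures in [8, 9]. For random binary labels, Gerace et al. [10] showed that the unregularised training loss does not depend on a covariance shared by all clusters.

The multiclass capacity for random labels on unstructured inputs was investigated with replica and cavity methods by Nadal and Rau [11] and by Gerl and Krey [12]. The latter found the growth $K/(2\log K)$. We use this capacity as a benchmark and claim no novelty for its value.

Since [3], rigorous asymptotics have been obtained for multinomial regression with Gaussian covariates [13], and Gaussian min-max theorems have been extended to several covariances [14] and to matrix variables [15]. These results reduce a given learning problem to an auxiliary one. To our knowledge, none of them compares separability thresholds across covariances or bounds them uniformly over mixtures.

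Our self-consistent equations are those of [3], whose theorem assumes that they have a unique solution. We avoid this assumption by deriving the special case we need with the leave-one-out method [16], which was applied to softmax classifiers in [17]. The matrix scaling in Appendices A.5 and C is in the spirit of Tyler [18] and Forster [19].

## 2 Technical results

We use the following assumptions.

**(A1)** The clusters, their weights and their labels are fixed, and every label occurs. Moreover $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

**(A2)** The eigenvalues of all $\Sigma_c$ lie in a fixed compact subset of $(0,\infty)$.

**(A3)** (Exchangeability.) There is one cluster per label, of weight $1/K$. For every word $k_1\dots k_p$, the limit of $\frac1d\operatorname{Tr}(\Sigma_{k_1}\cdots\Sigma_{k_p})$ exists and is unchanged by any relabelling of the classes.

For example, (A3) holds almost surely for diagonal covariances with i.i.d. bounded entries. It also holds for independent Haar rotations of a bounded matrix with a limiting spectrum.

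Throughout, $g$ is a standard Gaussian vector in $H$. Set
$$\delta_K=\mathbb E\operatorname{dist}^2(g,\mathcal C_1),\qquad \alpha_K=\frac{K-1}{\delta_K}.\tag{2}$$
Thus $\delta_K$ is the statistical dimension [20] of $\mathcal C_1^*$. Appendix C shows that $\alpha_3=12/5$ and $\alpha_K\sim K/(2\log K)$.

**Theorem 1 (Random labels).** *Assume (A1–A2), and redraw all labels independently and uniformly. The threshold is then $\alpha_K$, with or without bias, whatever the covariances.*

To describe the true labels we need some notation. Let $u_k$ be the unit vector along $e_k-\mathbf 1/K$. The projections $P_k^0=u_ku_k^\top$ and $P_k^1=I_H-P_k^0$ have ranks $r_0=1$ and $r_1=r-1$. For a pair $p=(p_0,p_1)$ write
$$p_{[k]}=p_0P_k^0+p_1P_k^1,\qquad p(x)=p_0x+p_1(1-x).$$
Under (A3), put $\bar\Sigma=\frac1K\sum_k\Sigma_k$, $\tilde\Sigma_k=\bar\Sigma^{-1/2}\Sigma_k\bar\Sigma^{-1/2}$ and
$$\mathsf P=\frac1K\sum_{k=1}^K\tilde\Sigma_k\otimes P_k^0\quad\text{on }\mathbb R^d\otimes H.\tag{3}$$
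The spectral distribution of $\mathsf P$ converges to a measure $\nu$ (Appendix B.1). It belongs to the set $\mathcal M$ of probability measures with compact support in $(0,1)$ and mean $1/r$. Equal covariances give the point mass at $1/r$.

For $\nu\in\mathcal M$, define the probability measures $\nu_0=rx\,\nu$ and $\nu_1=\frac r{r-1}(1-x)\,\nu$. For every pair $p$ and function $\psi$,
$$\sum_{i=0,1}r_ip_i\int\psi\,d\nu_i=r\int p(x)\psi(x)\,d\nu.\tag{4}$$
Finally, for a square-integrable function $F=F(g)$ with values in $\mathcal C_1^*$, put
$$A_i=\frac{\mathbb E|P_1^iF|^2}{r_i},\qquad B_i=\frac{\mathbb E\langle P_1^iF,g\rangle}{r_i}.$$

**Theorem 2 (Exact threshold).** *Under (A1–A3), the threshold, with or without bias, is*
$$\alpha^\star(\nu)=\min_{F:\,B_0,B_1>0}\ \sup_{m_0,m_1>0}R(F,m,\nu),\qquad R=\frac{r\int A(x)/m(x)\,d\nu}{B_0^2/m_0+r_1B_1^2/m_1}.\tag{5}$$
*For every $\nu\in\mathcal M$, this number is the only $\alpha$ for which the equations*
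$$\begin{cases}v_i=\displaystyle\int\frac{d\nu_i}{\hat v(x)}\\[2mm] q_i=\displaystyle\int\frac{\hat q(x)}{\hat v(x)^2}\,d\nu_i\end{cases}\qquad\begin{cases}\hat v_i=-\dfrac{\alpha}{r_i}\,\mathbb E\operatorname{tr}(P_1^i\nabla_\omega f)\\[2mm] \hat q_i=\dfrac\alpha{r_i}\,\mathbb E|P_1^if|^2\end{cases}\qquad(i=0,1)\tag{6}$$
*have a positive solution. Here $\omega\sim\mathcal N(0,q_{[1]})$, $h$ is the projection of $\omega$ onto $\mathcal C_1$ for the quadratic form $v_{[1]}^{-1}$, and $f=v_{[1]}^{-1}(h-\omega)$.*

Our main result compares different mixtures. Write $\nu\preceq\nu'$ for the convex order, meaning that $\int\phi\,d\nu\le\int\phi\,d\nu'$ for all convex $\phi$.

**Theorem 3 (Heterogeneity lowers the threshold).** *If $\nu,\nu'\in\mathcal M$ are distinct and $\nu\preceq\nu'$, then $\alpha^\star(\nu')<\alpha^\star(\nu)$. Under (A1–A3),*
$$2<\alpha^\star(\nu)\le\alpha_K,$$
*with equality if and only if $\|\Sigma_k-\Sigma_l\|_F^2=o(d)$ for all $k,l$. Every value in $(2,\alpha_K]$ is attained by diagonal covariances.*

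The next result needs no symmetry. It allows unbalanced classes and any number of clusters per label.

**Theorem 4 (Arbitrary centred mixtures).** *Assume (A1–A2) and consider classifiers without bias.*

*(a) If $K=3$, the data are whp inseparable for $\alpha>12/5$.*

*(b) There are absolute constants $K_0,C_0$ such that, for $K\ge K_0$, the data are whp inseparable for*
$$\alpha>\Big(1+C_0\frac{\log\log K}{\log K}\Big)\alpha_K.$$

By Theorem 1, the constant in (a) is optimal, and (b) is optimal to leading order. The bias must be excluded here, since it lets a sufficiently rare label be cut off at arbitrarily large $\alpha$ [6, 7]. We have not proved the exact bound $\alpha_K$ for non-exchangeable mixtures with a fixed $K\ge4$.

**Narrative of the proof.** Appendix A shows that any nondegenerate solution of the self-consistent equations with hard constraints and no regularisation locates the threshold. We couple such a solution with an arbitrary limit point of a regularised estimator. Below the threshold it supplies a good classifier, and above the threshold a dual certificate. No uniqueness is needed.

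Appendix B derives monotonicity from a sign pattern. In the coordinates $a_j$ of (1), the Lagrange multipliers of one sample have nonnegative cross moments. Their responses to one another's constraints have the opposite sign. This gives $1<\hat v_0/\hat v_1\le K<\hat q_0/\hat q_1$, which makes the integrand in (5) strictly concave at the optimum.

Without symmetry we do not solve the equations. Instead, Appendix C assigns a metric to each cluster so that the displacements of the training scores share a total budget of $r$. Theorem 4 then reduces to an inequality for a single Gaussian vector in $H$.

## 3 Results on particular mixtures

### 3.1 Strong and weak features

Split the coordinates into $K$ blocks of asymptotically equal size. Give class $k$ variance $\Delta_1$ on block $k$ and variance $\Delta_2\le\Delta_1$ elsewhere. Put $\gamma=(\Delta_1-\Delta_2)/(\Delta_1+r\Delta_2)$. Since $\frac1K\sum_kP_k^0=I_H/r$, the operator $\mathsf P$ acts on block $k$ as $\gamma P_k^0+(1-\gamma)I_H/r$. Its spectral measure is
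$$\nu^\gamma=\tfrac1r\,\delta_{\gamma+(1-\gamma)/r}+\tfrac{r-1}r\,\delta_{(1-\gamma)/r}.\tag{7}$$

**Corollary 5.** *As $\Delta_1/\Delta_2$ grows from $1$ to $\infty$, the threshold decreases strictly and continuously from $\alpha_K$ to $2$.*

For $\Delta_1>\Delta_2$, the block of largest norm reveals the label of a new sample whp. These labels are nevertheless harder for a linear classifier to fit than pure noise, by a factor that can approach $\alpha_K/2$.

### 3.2 The role of noise

**Corollary 6.** *Assume (A1–A3) and that $\nu$ is not a point mass. Add independent $\mathcal N(0,sI_d)$ noise to every input. The threshold is strictly increasing in $s\ge0$ and tends to $\alpha_K$ as $s\to\infty$.*

Exact centring is not essential. At a given $\alpha$, each of our conclusions of separability or inseparability persists when the clusters receive means whose norms are below a small positive constant (Lemma 7).

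# Appendix

## A Proof of the threshold criterion

### A.1 Required background

We condition on the cluster assignments, whose frequencies converge to $\rho_c$. The letters $C,\kappa$ denote positive constants independent of $d$. Outside Section A.3 they are also independent of the regularisation $\lambda$. The data matrix, augmented by a column of ones, has norm at most $C\sqrt n$ except with exponentially small probability. The nuclear norm is written $\|\cdot\|_*$.

**Partial traces.** For an operator $\mathsf M$ on $\mathbb R^d\otimes H$, let
$$T_c(\mathsf M)=\tfrac1d\operatorname{Tr}_{\mathbb R^d}\big[(\Sigma_c^{1/2}\otimes I)\mathsf M(\Sigma_c^{1/2}\otimes I)\big].$$
Applied blockwise, $T_c$ preserves positive semidefiniteness of block matrices. It also satisfies
$$\operatorname{tr}(T_c(\mathsf M)Y)=\tfrac1d\operatorname{Tr}\big(\mathsf M(\Sigma_c\otimes Y)\big).\tag{8}$$

**Wendel's theorem** [4, 1]. Independent symmetric vectors $x_1,\dots,x_n\in\mathbb R^d$ in general position lie in an open linear half-space with probability $2^{1-n}\sum_{j<d}\binom{n-1}j$. Applying this to each label against the rest shows that our data are whp separable without bias for $\alpha<2$.

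### A.2 Reformulation of the problem

Let $\varphi(t)=\mathbb E(1+t+\xi)_+^2$ with $\xi\sim\mathcal N(0,1)$, and put $\ell_k(z)=\sum_{j\ne k}\varphi(z_j-z_k)$. The function $\varphi$ is convex and has bounded second and third derivatives. Moreover $\varphi'>0$, $\varphi(-\infty)=0$ and $\varphi(t)\ge(1+t)_+^2$. Consequently $-\nabla\ell_k\in\mathcal C_k^*$ and $|\nabla\ell_k|^2\le C\ell_k$.

Write $\mathbf w=(W,\sqrt d\,b)$ and $U_i=d^{-1/2}(x_i,1)\otimes I_H$, dropping the last coordinate when there is no bias. Let $\mathbf w$ minimise
$$\sum_i\ell_{y_i}(U_i^\top\mathbf w)+\tfrac\lambda2|\mathbf w|^2.\tag{9}$$
Put $h_i=U_i^\top\mathbf w$ and $f_i=-\nabla\ell_{y_i}(h_i)$, so that $\lambda\mathbf w=\sum_iU_if_i$. Comparison with $\mathbf w=0$ shows that the average training loss is at most $r\varphi(0)$ and that $\lambda|\mathbf w|^2\le Cd$.

**Lemma 7.** *(a) Let $\alpha>1$. Suppose there is a constant $C$ such that, for every $\lambda>0$, $\|W\|_F^2\le Cd$ whp. Then the data are whp inseparable, with bias if (9) includes one.*

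*(b) Suppose that for every $\epsilon>0$ there is a $\lambda$ for which the average loss without bias is whp at most $\epsilon$. Then the data are whp separable without bias.*

*Both conclusions persist if each cluster is translated by a vector of norm at most a small constant $\eta>0$.*

*Proof.* (a) Fix $\epsilon>0$ with $(1-3\epsilon)\alpha>1$. We claim that for small $t>0$, whp every unit $v\in\mathbb R^{d+1}$ has $|\langle(x_i,1),v\rangle|>t$ for more than $2\epsilon n$ indices.

If the claim fails, the operator norm bound gives a point of a $t$-net with at least $(1-3\epsilon)n$ inner products of size at most $Ct$. For a fixed unit vector, each of these independent events has probability at most $C't$. The total probability is at most $(3/t)^{d+1}2^n(C't)^{(1-3\epsilon)n}$, which tends to zero for small $t$.

Next, $\sum_i|h_i-b|^2\le Cn$. Every label occurs and the loss is bounded, so $|b|\le C$. Hence $|h_i|\le C$ for all but $\epsilon n$ indices. At those indices all coefficients of $f_i$ in (1) are at least $\kappa$, so $\langle f_i,z\rangle\ge\kappa|z|$ on $\mathcal C_{y_i}$.

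Suppose that a classifier $\mathbf w'$ of norm $\sqrt d$ puts all translated scores in their cones. Translation changes each score by at most $\eta$. Applying the claim to the largest row of $\mathbf w'$ gives
$$C\lambda n\ge\lambda\langle\mathbf w,\mathbf w'\rangle=\sum_i\langle f_i,U_i^\top\mathbf w'\rangle\ge(\kappa-C\eta)n.$$
This is impossible for small $\lambda$ and $\eta$.

(b) Let $\tilde x_i$ be the translated inputs, with $\eta\le1$. We use a Kashin-type property [21]: whp, $\sum_iz_i\tilde x_i=0$ implies $\|z\|_1\ge\kappa\sqrt n\|z\|_2$.

To prove it, note that a fixed unit $z$ satisfies $|\sum_iz_i\tilde x_i|\ge\kappa\sqrt d$ except with exponentially small probability. A net extends this bound to all unit vectors with at most $\kappa'n$ nonzero entries. Split a kernel vector $z$ into its $\kappa'n$ largest entries $z'$ and the remainder $z''$. Then $\|z'\|_2\le C\|z''\|_2\le C\|z\|_1/\sqrt{\kappa'n}$, which gives the property.

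If the data are not separable, Gordan's alternative gives a nonzero array $a_{ij}\ge0$ such that $F_i=\sum_{j\ne y_i}a_{ij}(e_{y_i}-e_j)$ satisfies $\sum_iF_i\tilde x_i^\top=0$. Applying the property to each coordinate of $(F_i)_i$ gives $\|a\|_1\ge\kappa\sqrt n\|a\|_2$.

Take $\epsilon<\kappa^2/4$ and the corresponding $\lambda$. Choose $\eta$ so small that translation changes the margins of $W$ by at most $1/2$. Since $\varphi(t)\ge(1+t)_+^2$,
$$0=\sum_i\langle F_i,W\tilde x_i\rangle/\sqrt d\ge\tfrac12\|a\|_1-\|a\|_2\sqrt{\epsilon n}>0,$$
a contradiction. ∎

### A.3 Asymptotics of the regularised estimator

A *state* at $(\alpha,\lambda)$, along a sequence of dimensions, assigns to each cluster matrices $Q_c,V_c,\hat Q_c,\hat V_c\succeq0$ on $H$. It also assigns a Lipschitz function $f_c$ of $\omega_c\sim\mathcal N(0,Q_c)$ with values in $\mathcal C^*_{y(c)}$. Put
$$\mathsf G=\Big(\lambda I+\sum_c\Sigma_c\otimes\hat V_c\Big)^{-1},\qquad\hat{\mathsf Q}=\sum_c\Sigma_c\otimes\hat Q_c.$$
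We require that $\|\mathsf G\|$ is bounded, that $w^2=\lim\frac1d\operatorname{Tr}(\mathsf G\hat{\mathsf Q}\mathsf G)$ exists, and that
$$\begin{aligned}\hat Q_c&=\alpha\rho_c\mathbb Ef_cf_c^\top,&\hat V_c&=-\alpha\rho_c\mathbb E\nabla f_c,\\ Q_c&=\lim T_c(\mathsf G\hat{\mathsf Q}\mathsf G),&V_c&=\lim T_c(\mathsf G).\end{aligned}\tag{10}$$
By (A2), $\kappa w^2\le\operatorname{tr}Q_c\le Cw^2$. We use two kinds of states.

A *critical state* has $\lambda=0$, all four matrices positive definite, and $h_c:=\omega_c+V_cf_c\in\mathcal C_{y(c)}$.

A *ridge state* has $\lambda>0$ and $f_c=-\nabla\ell_{y(c)}(h_c)$, where $h_c:=b+\omega_c+V_cf_c$ and $b=0$ if there is no bias. It must also satisfy
$$\sum_c\rho_c\mathbb E\ell_{y(c)}(h_c)+\frac{\lambda w^2}{2\alpha}\le r\varphi(0),\qquad\sum_c\rho_c\mathbb E\langle f_c,h_c\rangle\ge0.\tag{11}$$

**Lemma 8.** *Fix $\lambda>0$. There are events of probability tending to one with the following property. Every sequence of data sets taken from them has a subsequence carrying a ridge state, along which $\|W\|_F^2/d\to w^2$ and the average loss tends to $\sum_c\rho_c\mathbb E\ell_{y(c)}(h_c)$.*

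*Proof.* We write $O_\prec$ for a bound that holds up to powers of $\log d$, with probability $1-O(d^{-D})$ for every $D$. Extend $\Sigma_c$ by zero on the bias coordinate. Let $\mathcal G$ be the inverse Hessian of (9) at its minimiser, and put $D_i=\nabla^2\ell_{y_i}(h_i)$. A superscript $(i)$ refers to the problem with sample $i$ removed. Define the empirical matrices
$$V_c=T_c(\mathcal G),\quad Q_c=\tfrac1dW\Sigma_cW^\top,\quad\hat Q_c=\tfrac1d\sum_{i\in c}f_if_i^\top,\quad\hat V_c=\tfrac1d\sum_{i\in c}(I+D_iV_c)^{-1}D_i.$$
They are positive semidefinite and bounded. Below, $\mathsf M$ is deterministic with bounded norm, and $i$ belongs to cluster $c$.

*Step 1: removing a sample.* Put $z_i=U_i^\top\mathbf w^{(i)}$. Strong convexity gives $|\mathbf w-\mathbf w^{(i)}|\le\lambda^{-1}|U_i\nabla\ell_{y_i}(z_i)|$. This bound has bounded moments and is $O_\prec(1)$. Hence $f_i=O_\prec(1)$.

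For $j\ne i$, independence of $x_i$ gives $U_j^\top\mathcal G^{(i)}U_i=O_\prec(d^{-1/2})$. By Taylor's formula, the gradient of the reduced problem at $\mathbf w^{(i)}+\mathcal G^{(i)}U_if_i$ is $U_if_i+\sum_{j\ne i}U_j\epsilon_j$, with $\epsilon_j=O_\prec(1/d)$. Its gradient at $\mathbf w$ is exactly $U_if_i$. Strong convexity now gives
$$\mathbf w=\mathbf w^{(i)}+\mathcal G^{(i)}U_if_i+O_\prec(d^{-1/2}).$$
Every other score therefore moves by $O_\prec(d^{-1/2})$. It follows that $\mathcal G^{-1}=(\mathcal G^{(i)})^{-1}+U_iD_iU_i^\top+O_\prec(d^{-1/2})$ in operator norm.

Since $U_iD_iU_i^\top$ has bounded rank, concentration of Gaussian quadratic forms yields, up to errors $O_\prec(d^{-1/2})$,
$$\begin{gathered}U_i^\top\mathsf M\mathcal G^{(i)}U_i=T_c(\mathsf M\mathcal G),\qquad \mathcal GU_i=\mathcal G^{(i)}U_i(I+D_iV_c)^{-1},\\ U_i^\top\mathsf M\mathbf w=z_i'+T_c(\mathsf M\mathcal G)f_i,\qquad\text{where }z_i'=U_i^\top\mathsf M\mathbf w^{(i)}.\end{gathered}\tag{12}$$
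For $V\succeq0$, the equation $f=-\nabla\ell_k(z+Vf)$ has a unique solution $f(z,V)$. This solution is smooth, with bounded derivative $\nabla_zf=-(I+DV)^{-1}D$, where $D=\nabla^2\ell_k(z+Vf)$. Taking $\mathsf M=I$ in (12) gives $f_i=f(z_i,V_c)+O_\prec(d^{-1/2})$.

*Step 2: a law of large numbers.* Let $\psi$ have a polynomially bounded gradient. Put $\Psi(\mathbf u)=\mathbb E\psi(U^\top\mathbf u,U^\top\mathsf M\mathbf u)$, where $U$ is a fresh sample from cluster $c$.

The variables $\psi(z_i,z_i')-\Psi(\mathbf w^{(i)})$ are centred and have bounded moments. For a pair $i\ne j$, replace both $\mathbf w^{(i)}$ and $\mathbf w^{(j)}$ by $\mathbf w^{(ij)}$. This changes the two variables by $o(1)$ in $L^2$, because $\mathbf w^{(i)}-\mathbf w^{(ij)}$ has bounded moments and is independent of $x_i$. After the replacement they are conditionally independent and centred. Their covariance is thus $o(1)$.

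It follows that the average of $\psi(z_i,z_i')$ over the cluster is $\Psi(\mathbf w)+o_P(1)$. By a finite net, the convergence is uniform over Lipschitz families indexed by a compact finite-dimensional parameter. We may therefore let $\psi$ and $\mathsf M$ depend on the empirical matrices, here and in Step 3. This proves the first two equations of (10) up to $o_P(1)$. It also identifies the averages of $\ell_{y_i}(h_i)$ and $\langle f_i,h_i\rangle$.

*Step 3: the remaining equations.* Insert $\mathcal G^{-1}=\lambda I+\sum_iU_iD_iU_i^\top$ into $\operatorname{Tr}\mathsf M=\operatorname{Tr}(\mathsf M\mathcal G\mathcal G^{-1})$. Equations (12) and (8) give $\operatorname{Tr}\mathsf M=\operatorname{Tr}(\mathsf M\mathcal G\mathsf G^{-1})+o_P(d)$. Replacing $\mathsf M$ by $\mathsf G\mathsf M$, we obtain
$$\operatorname{Tr}(\mathsf M\mathcal G)=\operatorname{Tr}(\mathsf M\mathsf G)+o_P(d).\tag{13}$$
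This is the equation for $V_c$.

Now let the range of $\mathsf M$ have no bias component, so that $z_i'$ is centred. Step 2 and Stein's lemma give
$$\sum_{i\in c}\langle z_i',f_i\rangle=-\langle\mathsf M\mathbf w,(\Sigma_c\otimes\hat V_c)\mathbf w\rangle+o_P(d).$$
Substitute this and (12) into $\lambda\langle\mathsf M\mathbf w,\mathbf w\rangle=\sum_i\langle U_i^\top\mathsf M\mathbf w,f_i\rangle$. The result is
$$\langle\mathsf M\mathbf w,\mathsf G^{-1}\mathbf w\rangle=\operatorname{Tr}(\mathsf M\mathcal G\hat{\mathsf Q})+o_P(d).$$
Replacing $\mathsf M$ by $\mathsf G\mathsf M$ and using (13) gives $\langle\mathsf M\mathbf w,\mathbf w\rangle=\operatorname{Tr}(\mathsf M\mathsf G\hat{\mathsf Q}\mathsf G)+o_P(d)$. This identifies $Q_c$ and $\|W\|_F^2/d$.

Choose events on which all these errors tend to zero, and extract a subsequence on which $b$, $\|W\|_F^2/d$ and the empirical matrices converge. The inequalities (11) follow from comparison with $\mathbf w=0$ and from $\sum_i\langle f_i,h_i\rangle=\lambda|\mathbf w|^2$. ∎

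### A.4 Comparing two states

**Lemma 9.** *Take two states along the same sequence of dimensions, and mark the second with primes. Put $N=\sum_c\|Q_c'^{1/2}\hat V_cQ_c^{1/2}\|_*$. The vectors $\omega_c,\omega_c'$ can be coupled so that*
$$\alpha\sum_c\rho_c\mathbb E\langle f_c,\omega_c'\rangle=-N.\tag{14}$$
*Moreover, for any random vectors $\tilde f_c$ with $\alpha\rho_c\mathbb E\tilde f_c\tilde f_c^\top\preceq\hat Q_c'$,*
$$\alpha\sum_c\rho_c\mathbb E\langle f_c,V_c'\tilde f_c\rangle\le N+\lambda ww'.\tag{15}$$

*Proof.* Take $\omega_c=Q_c^{1/2}g$ and $\omega_c'=Q_c'^{1/2}O_cg$, with $O_c$ orthogonal. By Stein's lemma, the $c$-th term of (14) is $-\operatorname{tr}(O_c^\top Q_c'^{1/2}\hat V_cQ_c^{1/2})$. Choose $O_c$ by polar decomposition.

For (15), put $\mathsf C=\alpha\sum_c\rho_c\Sigma_c\otimes\mathbb Ef_c\tilde f_c^\top$ and $\mathsf Y=\mathsf G\mathsf C\mathsf G'$. The hypothesis gives
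$$\begin{pmatrix}\hat{\mathsf Q}&\mathsf C\\\mathsf C^\top&\hat{\mathsf Q}'\end{pmatrix}\succeq0,\qquad\text{hence}\qquad\begin{pmatrix}\mathsf G\hat{\mathsf Q}\mathsf G&\mathsf Y\\\mathsf Y^\top&\mathsf G'\hat{\mathsf Q}'\mathsf G'\end{pmatrix}\succeq0.$$
Thus $\frac1d\operatorname{Tr}\mathsf Y\le ww'+o(1)$. Also, every limit point of $T_c(\mathsf Y)$ has the form $Q_c^{1/2}ZQ_c'^{1/2}$ with $\|Z\|\le1$. The left side of (15) is the limit of
$$\tfrac1d\operatorname{Tr}(\mathsf C\mathsf G')=\tfrac1d\operatorname{Tr}(\mathsf G^{-1}\mathsf Y)=\tfrac\lambda d\operatorname{Tr}\mathsf Y+\sum_c\operatorname{tr}(\hat V_cT_c(\mathsf Y)),$$
which is at most $\lambda ww'+N+o(1)$. ∎

**Proposition 10.** *Suppose that every sequence of dimensions has a subsequence carrying a critical state at $\alpha^\star$. Then $\alpha^\star$ is the threshold without bias. If these states satisfy $\sum_c\rho_c\mathbb Ef_c=0$, it is also the threshold with bias.*

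*Proof.* It suffices to work along a subsequence carrying a critical state.

Let $\alpha<\alpha^\star$. Apply Lemma 9 to a ridge state without bias (unprimed) and the critical state (primed). For a small $\epsilon>0$ independent of $\lambda$, the choice $\tilde f_c=f_c'+\epsilon V_c'^{-1}u_{y(c)}$ is allowed. Adding (14) and (15) gives
$$\alpha\sum_c\rho_c\mathbb E\langle f_c,h_c'+\epsilon u_{y(c)}\rangle\le\lambda ww'\le C\sqrt\lambda.$$
The vector $s_c=\Lambda(h_c'+\epsilon u_{y(c)})$ has all margins at least $\Lambda\epsilon$. By convexity, $\ell_{y(c)}(h_c)\le\ell_{y(c)}(s_c)+\langle f_c,s_c-h_c\rangle$. Together with (11), this bounds the loss of every ridge state by $r\varphi(-\Lambda\epsilon)+C\Lambda\sqrt\lambda$. Take $\Lambda$ large and then $\lambda$ small. Lemmas 8 and 7(b) give separability.

Let $\alpha>\max(\alpha^\star,1)$. Now let the critical state be unprimed and the ridge state primed, and take $\tilde f_c=\sqrt{\alpha/\alpha^\star}\,f_c'$. The bias contributes nothing, so
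$$\alpha^\star\sum_c\rho_c\mathbb E\langle f_c,h_c'\rangle\le-\big(1-\sqrt{\alpha^\star/\alpha}\big)N\le-\kappa w'.$$
On the other hand,
$$\langle F,z\rangle\ge-|F|\,\ell_k(z)^{1/2}\qquad(F\in\mathcal C_k^*,\ z\in H).\tag{16}$$
By (11), the left side of the preceding inequality is therefore at least $-C$. Hence $w'\le C$ uniformly in $\lambda$, and Lemmas 8 and 7(a) give inseparability. Wendel's theorem then forces $\alpha^\star\ge2$, so the restriction $\alpha>1$ is immaterial. ∎

### A.5 Proof of Theorem 1

Consider the function
$$\tfrac1d\log\det\Big(\sum_c\rho_c\Sigma_c/\tau_c\Big)+\sum_c\rho_c\log\tau_c,\qquad\tau_c>0.$$
It is invariant under a common rescaling, so we may impose $\min_c\tau_c=1$. Its first term is then bounded. A minimiser therefore exists and is bounded uniformly in $d$. With $\Gamma=\sum_c\rho_c\Sigma_c/\tau_c$, stationarity reads $\tau_c=\frac1d\operatorname{Tr}(\Sigma_c\Gamma^{-1})$. Pass to a subsequence on which $\tau$ converges, and replace $\tau$ by its limit.

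The relabelled mixture has clusters $(c,k)$ of weight $\rho_c/K$. Set $Q_{c,k}=V_{c,k}=\tau_cI$ and $f_{c,k}=\Pi_{\mathcal C_k^*}(-\omega_{c,k})/\tau_c$, where $\Pi$ is Euclidean projection. Moreau's decomposition gives $h_{c,k}\in\mathcal C_k$. Permutation symmetry and Stein's lemma give
$$\tfrac1K\sum_k\mathbb Ef_{c,k}f_{c,k}^\top=-\tfrac1K\sum_k\mathbb E\nabla f_{c,k}=\frac{\delta_K}{r\tau_c}I,\qquad\sum_k\mathbb Ef_{c,k}=0.$$
At $\alpha=\alpha_K$ we obtain $\hat{\mathsf Q}=\mathsf G^{-1}=\Gamma\otimes I$. Thus (10) holds, and Proposition 10 applies. ∎

## B Exchangeable mixtures

### B.1 Reduction to the spectral measure

By (A2), both $\mathsf P$ and $I-\mathsf P=\frac1K\sum_k\tilde\Sigma_k\otimes P_k^1$ are bounded below by a positive constant. Also $\operatorname{Tr}\mathsf P=d$.

Let $\psi$ be continuous. Approximating $\bar\Sigma^{-1/2}$ and $\psi$ by polynomials, we see from (A3) that $\nu\in\mathcal M$ exists, as does
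$$L_k=\lim\tfrac1d\operatorname{Tr}_{\mathbb R^d}\big[(\tilde\Sigma_k\otimes I)\psi(\mathsf P)\big].$$
Moreover $\pi L_k\pi^{-1}=L_{\pi(k)}$ for every permutation $\pi$. The stabiliser of $k$ acts on the ranges of $P_k^0$ and $P_k^1$ by inequivalent irreducible representations. Hence $L_k=l_{[k]}$ for a pair $l$ independent of $k$. Taking the trace against $P_k^i$ and averaging over $k$ gives
$$l_i=\int\psi\,d\nu_i.\tag{17}$$

### B.2 The sign pattern

**Lemma 11.** *Let $q,v$ be positive pairs with $1/K\le v_0/v_1\le1$. Define $\hat q,\hat v$ by the right-hand equations of (6). Both pairs are positive, and*
$$1<\hat v_0/\hat v_1\le K<\hat q_0/\hat q_1.$$

*Proof.* Rescale so that $v_1=1$. Let $E$ have columns $e_1-e_j$ for $j\ne1$, and let $J$ be the $r\times r$ all-ones matrix. Then
$$E^\top P_1^0E=\tfrac KrJ,\qquad E^\top P_1^1E=I-\tfrac1rJ,\qquad E^\top v_{[1]}E=I+\chi J,$$
where $\chi=(Kv_0-1)/r\in[0,1]$.

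Write $f=Ea$ with $a\ge0$. Let $S$ be the support of $a$ and $s=|S|$. Every support has positive probability. Almost everywhere, $-\nabla f=E_S(I+\chi J_{SS})^{-1}E_S^\top$. Therefore
$$-\operatorname{tr}(P_1^0\nabla f)=\frac{Ks}{r(1+\chi s)},\qquad-\frac{\operatorname{tr}(P_1^1\nabla f)}{r-1}=\frac s{r(1+\chi s)}\Big(1+r\chi\,\frac{s-1}{r-1}\Big).$$
For $1\le s\le r$, the last bracket lies in $[1,K]$, and it equals $1$ when $s=1$. This proves the bounds on $\hat v$.

For $\hat q$, we have
$$|P_1^0f|^2=\frac Kr\Big(\sum_ja_j\Big)^2,\qquad\frac{|P_1^1f|^2}{r-1}=\frac{\sum_ja_j^2-(\sum_ja_j)^2/r}{r-1}\le\frac1r\Big(\sum_ja_j\Big)^2.$$
The inequality is strict when $s\ge2$, and its left side is positive when $s=1$. ∎

### B.3 Proof of Theorem 2

*Existence of a solution.* Let $x_->0$ be the left endpoint of the support of $\nu$. One pass through (6) defines a continuous map of the ratios $(v_0/v_1,q_0/q_1)$, independent of $\alpha$. We claim that it preserves the rectangle
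$$[1/K,1]\times[x_-/K^2,K^2/x_-].$$
By Lemma 11, $1/\hat v(x)$ is decreasing and varies by a factor of at most $K$. Since $d\nu_0/d\nu_1$ is increasing, the new ratio $v_0/v_1$ lies in $[1/K,1]$. The bound on $q_0/q_1$ follows because $\hat q(x)/\hat q_0\in[x_-,1]$ on the support of $\nu$.

Brouwer's theorem gives a fixed point. Choose $\alpha$ so that the equations for $v$ hold exactly. Those for $q$ then hold up to a common factor. Stein's lemma, the relation $\langle f,h\rangle=0$ and (4) give
$$\sum_ir_i\hat v_iq_i=-\alpha\mathbb E\langle f,\omega\rangle=\sum_ir_i\hat q_iv_i=r\int\frac{\hat q(x)}{\hat v(x)}\,d\nu=\sum_ir_i\hat v_i\int\frac{\hat q(x)}{\hat v(x)^2}\,d\nu_i.$$
The factor is therefore one. Note that this solution satisfies the inequalities of Lemma 11.

*The variational formula.* Take any positive solution of (6), and write $\omega=-q_{[1]}^{1/2}g$.

For $F=f$ we have $A_i=\hat q_i/\alpha$ and $B_i=\hat v_i\sqrt{q_i}/\alpha$. Put $p_i=\hat v_i^2/m_i$. Cauchy–Schwarz gives $\hat v(x)^2\le m(x)p(x)$ on $(0,1)$, with equality only for $m\propto\hat v$. Hence, by (4),
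$$R(f,m,\nu)=\alpha\,\frac{r\int\hat q(x)/m(x)\,d\nu}{\sum_ir_ip_iq_i}\le\alpha,\quad\text{with equality exactly when }m\propto\hat v.\tag{18}$$

For any other $F$, choose $m_i=B_i/\sqrt{q_i}$. Then
$$N:=\sum_ir_iB_i\sqrt{q_i}=\sum_ir_im_iq_i=\sum_ir_iB_i^2/m_i.$$
Since $\langle F,h\rangle\ge0$, we have $N\le\mathbb E\langle F,v_{[1]}f\rangle$. Repeated use of Cauchy–Schwarz and (4) gives
$$\sqrt\alpha\,N\le\sum_ir_iv_i\sqrt{A_i\hat q_i}\le r\int\frac{\sqrt{A(x)\hat q(x)}}{\hat v(x)}\,d\nu\le\Big(r\int\frac{A(x)}{m(x)}\,d\nu\Big)^{1/2}N^{1/2}.$$
Thus $R(F,m,\nu)\ge\alpha$. Every solution of (6) therefore has $\alpha=\alpha^\star(\nu)$.

*Identification of the threshold.* Set $Q_k=q_{[k]}$, $V_k=v_{[k]}$, $\hat Q_k=\hat q_{[k]}/K$ and $\hat V_k=\hat v_{[k]}/K$. Obtain $f_k$ from $f$ by relabelling. Symmetry under the stabiliser of $k$ gives the first two equations of (10). Moreover,
$$\mathsf G=(\bar\Sigma^{-1/2}\otimes I)\,\hat v(\mathsf P)^{-1}(\bar\Sigma^{-1/2}\otimes I),\qquad\hat{\mathsf Q}=(\bar\Sigma^{1/2}\otimes I)\,\hat q(\mathsf P)\,(\bar\Sigma^{1/2}\otimes I),$$
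so (17) gives the other two. Each $\mathbb Ef_k$ is the same multiple of $u_k$, so these vectors sum to zero. Proposition 10 applies. ∎

### B.4 Proof of Theorem 3 and of the corollaries

*Continuity.* On a compact subinterval of $(0,1)$, the functions $\log(A(x)/m(x))$ have a Lipschitz constant independent of $A$ and $m$. By (5), $\alpha^\star$ is weakly continuous on the measures in $\mathcal M$ supported in that interval.

*Monotonicity.* Put $\nu^{(t)}=(1-t)\nu+t\nu'$ and fix $t<1$. Let $f$ come from the solution constructed above for $\nu^{(t)}$. Normalise $m_0+m_1=1$.

The function $R(f,m,\nu^{(t+s)})$ is jointly continuous in $(m,s)$, and it extends by zero at the endpoints of the $m$-segment. By (18), its maximisers converge to the normalised $\hat v$ as $s\downarrow0$. By Lemma 11, for small $s$ they satisfy $1<m_0/m_1<A_0/A_1$. For such $m$,
$$\Big(\frac{A(x)}{m(x)}\Big)''=-\frac{2(m_0-m_1)(A_0m_1-A_1m_0)}{m(x)^3}<0.$$
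For any $C^2$ function $\phi$,
$$\int\phi\,d(\nu'-\nu)=\int\phi''(z)\Big[\int(x-z)_+\,d(\nu'-\nu)(x)\Big]dz.$$
The bracket is continuous, nonnegative and not identically zero. At a maximiser $m$ we conclude that
$$\alpha^\star(\nu^{(t+s)})\le R(f,m,\nu^{(t+s)})<R(f,m,\nu^{(t)})\le\alpha^\star(\nu^{(t)})$$
for all small $s>0$. A continuous function with this property at every $t<1$ is strictly decreasing. Hence $\alpha^\star(\nu')<\alpha^\star(\nu)$.

*The upper endpoint.* The point mass at $1/r$ is the least element of $\mathcal M$. Its threshold is $\alpha_K$, by Theorem 1. Since $\sum_k(\tilde\Sigma_k-I)=0$ and $\operatorname{tr}(P_k^0P_l^0)=r^{-2}$ for $k\ne l$,
$$\|\mathsf P-I/r\|_F^2=\frac{1-r^{-2}}{K^2}\sum_k\|\tilde\Sigma_k-I\|_F^2.$$
This gives the equality case.

*The lower endpoint and Corollary 5.* The measures (7) increase strictly in the convex order with $\gamma$. Their thresholds are at least $2$, by Wendel's theorem.

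For an upper bound, use $1/m(x)\le x/m_0+(1-x)/m_1$ in (5). For every admissible $F$ this gives
$$\alpha^\star(\nu)\le\max_iB_i^{-2}\int A(x)\,d\nu_i.$$
For $\nu=\nu^\gamma$ and $\gamma\to1$, the right side tends to $\max_iA_i/B_i^2$.

Take $F=P_1^0g+\epsilon P_1^1g$ when this vector lies in $\mathcal C_1^*$, and $F=0$ otherwise. Since $u_1$ is interior to $\mathcal C_1^*$, this event converges to $\{\langle g,u_1\rangle>0\}$ as $\epsilon\to0$. Hence $A_0$, $B_0$, $A_1/\epsilon^2$ and $B_1/\epsilon$ all tend to $1/2$. It follows that $\alpha^\star(\nu^\gamma)\to2$. This proves Corollary 5 and shows that every value in $(2,\alpha_K]$ is attained.

Finally, let $\nu\in\mathcal M$. For $\gamma$ near $1$, the support of $\nu$ lies strictly between the two atoms of $\nu^\gamma$. Thus $\nu\preceq\nu^\gamma$, and $\alpha^\star(\nu)>\alpha^\star(\nu^\gamma)\ge2$. ∎

*Proof of Corollary 6.* Adding noise preserves (A1–A3). Let $\mathsf Y_s=\mathsf P-I/r$ at noise level $s$. For $s'>s$,
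$$\mathsf Y_{s'}=\mathsf D\mathsf Y_s\mathsf D,\qquad\mathsf D=(\bar\Sigma+sI)^{1/2}(\bar\Sigma+s'I)^{-1/2}\otimes I,\qquad\|\mathsf D\|\le1-\kappa.$$
By Ostrowski's theorem [22, Theorem 4.5.9], each ordered eigenvalue of $\mathsf Y_{s'}$ equals the corresponding eigenvalue of $\mathsf Y_s$ times a factor in $(0,\|\mathsf D\|^2]$.

Both operators have trace zero. To compare convex test functions, we may therefore subtract a supporting line and assume that they are minimal at zero. Shrinking the eigenvalues then lowers their sums. So the limiting spectral measure decreases in the convex order.

Its variance decreases strictly, and it stays positive because the differences $\Sigma_k-\Sigma_l$ do not change. Finally, $\|\mathsf Y_s\|\le C/s$. Theorem 3 and continuity finish the proof. ∎

## C Mixtures without symmetry

### C.1 Reduction to one Gaussian vector

Call a pair $(\theta,\delta)\in(0,1)\times(0,r)$ *valid* if there is a constant $C$ with the following property. Let $k\in[K]$, $Q\succ0$ and $t>0$, and suppose that $X=\theta Q+tI$ satisfies $\operatorname{tr}(QX^{-1})\ge r$. Then some $\mathcal C_k^*$-valued function $F$ of $\omega\sim\mathcal N(0,Q)$ satisfies
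$$\mathfrak g:=-\mathbb E\langle F,\omega\rangle>0,\qquad\mathfrak g^2\ge\delta\,\mathbb E\langle F,XF\rangle,\qquad\operatorname{tr}Q\cdot\mathbb E|F|^2\le C\mathfrak g^2.\tag{19}$$

**Proposition 12.** *If $(\theta,\delta)$ is valid, every mixture satisfying (A1–A2) is whp inseparable without bias for $\alpha>r/\delta$.*

*Proof.* Take a ridge state without bias and with $w>0$. Put $\mathsf q=\mathsf G\hat{\mathsf Q}\mathsf G+I/d$. Over $d\times d$ matrices $S\succ0$, minimise
$$\log\det(\theta\mathsf q+S\otimes I)-(1-\theta)r\log\det S.$$
This function is at least $r\sum_j[\log(\theta/d+s_j)-(1-\theta)\log s_j]$, where $s_j$ are the eigenvalues of $S$. A minimiser therefore exists. With $\mathsf X=\theta\mathsf q+S\otimes I$, stationarity gives
$$\operatorname{Tr}_H\mathsf X^{-1}=(1-\theta)rS^{-1},\qquad\text{hence}\qquad\operatorname{Tr}(\mathsf q\mathsf X^{-1})=rd.$$

Put $Q_c^d=T_c(\mathsf q)$, $V_c^d=T_c(\mathsf G)$ and $t_c=\frac1d\operatorname{Tr}(\Sigma_cS)$. Then $X_c:=T_c(\mathsf X)=\theta Q_c^d+t_cI$. For symmetric $\mathsf M$, block positivity and a Schur complement give the operator Schwarz inequality
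$$T_c(\mathsf M)X_c^{-1}T_c(\mathsf M)\preceq T_c(\mathsf M\mathsf X^{-1}\mathsf M).$$

We use it twice. With $\mathsf M=S\otimes I$, its trace gives $t_c\operatorname{tr}X_c^{-1}\le(1-\theta)r$. This is equivalent to $\operatorname{tr}(Q_c^dX_c^{-1})\ge r$. With $\mathsf M=\mathsf G$, we take the trace against $\hat Q_c$ and sum over clusters. By (8),
$$\alpha\sum_c\rho_c\,\mathbb E\big|X_c^{-1/2}V_c^df_c\big|^2\le\tfrac1d\operatorname{Tr}(\mathsf X^{-1}\mathsf G\hat{\mathsf Q}\mathsf G)\le r.\tag{20}$$

Write $\omega_c=Q_c^{1/2}g$ and $\omega_c^d=(Q_c^d)^{1/2}g$. Then $\omega_c^d+V_c^df_c\to h_c$ in $L^2$. Take $F_c$ from (19) for $(Q_c^d,X_c)$, normalised so that $\mathfrak g=1$. Its $L^2$ norm is at most $C/w$ for large $d$. By (16), (11), Cauchy–Schwarz and (20),
$$1=\sum_c\rho_c\mathbb E\langle F_c,V_c^df_c-h_c\rangle+o(1)\le\sqrt{\frac r{\alpha\delta}}+\frac Cw+o(1).$$
For $\alpha>r/\delta$, this bounds $w$ uniformly in $\lambda$. Lemmas 8 and 7(a) conclude. ∎

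### C.2 Proof of Theorem 4(a)

For $K=3$, the cone $\mathcal C_k^*$ is a planar sector of angle $\pi/3$ with axis $u_k$. Let $F=\Pi_{\mathcal C_k^*}(g)$ and $Z=P_k^0-P_k^1$. The projection lands in the interior with probability $1/6$, and on each boundary ray with probability $1/4$.

The two rays together contribute $\frac14I+\frac18Z$ to both $\mathbb E\nabla F$ and $\mathbb EFF^\top$. The interior contributes $\frac16I$ to the first and $\frac16I+\frac{\sqrt3}{4\pi}Z$ to the second. Therefore
$$B:=\mathbb EFg^\top=\tfrac5{12}(I+\beta Z),\qquad A:=\mathbb EFF^\top=\tfrac5{12}(I+\zeta Z),$$
where $\beta=\frac3{10}$ and $\zeta=\frac3{10}+\frac{3\sqrt3}{5\pi}$. In particular, $\delta_3=5/6$ and $\alpha_3=12/5$.

Set $\theta=\beta/\zeta$. Since $0.63<\zeta<0.64$, we have $0<1-2\theta<\beta^2$. We show that $(\theta,5/6)$ is valid.

Rescale $Q$ and $t$ so that $Q$ has eigenvalues $(1\pm\epsilon)^2$ with $0\le\epsilon<1$. Put $p=\frac12\operatorname{tr}X$ and $z=\frac12\operatorname{tr}(QZ)$. The eigenvalues of $X$ are $p\pm2\theta\epsilon$, so the condition $\operatorname{tr}(QX^{-1})\ge2$ becomes
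$$(p-1)(p-\epsilon^2)\le(1-2\theta)^2\epsilon^2.$$
This forces $p\le1+\beta^2\epsilon^2$. Otherwise the two factors on the left would exceed $\beta^2\epsilon^2$ and $\beta^2$ respectively.

Write $\omega=-Q^{1/2}Og$, choosing the orthogonal matrix $O$ so that $\mathfrak g=\|Q^{1/2}B\|_*$. For $2\times2$ matrices, $\|M\|_*^2=\|M\|_F^2+2|\det M|$. This gives
$$\mathfrak g^2=(\tfrac56)^2(1+\beta^2\epsilon^2+\beta z),\qquad\mathbb E\langle F,XF\rangle=\operatorname{tr}(AX)=\tfrac56(p+\beta z).$$
The bound on $p$ proves the second condition in (19). The first and third hold because $B\succ0$. Proposition 12 gives the bound $12/5$. ∎

### C.3 Proof of Theorem 4(b)

Let $K$ be large, $L=\log K$ and $\theta=L^{-2}$. We show that $(\theta,2L-C_1\log L)$ is valid for an absolute constant $C_1$.

Rescale so that $t=1$, and put $D=\max_j\mathbb E(\omega_j-\omega_k)^2$. Then $\operatorname{tr}Q\le KD$. In both cases below, this gives the last condition of (19), with a constant depending on $K$.

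*Case $D\ge10L$.* Choose $j$ attaining $D$, and take $F=(\omega_j-\omega_k)_+(e_k-e_j)$. Then $\mathfrak g=D/2$, $\mathbb E|F|^2=D$ and
$$\frac{\mathfrak g^2}{\mathbb E\langle F,XF\rangle}=\frac D{2\theta D+4}\ge2L.$$

*Case $D<10L$.* Regard $\tilde Q=Q(I+\theta Q)^{-1}$ as a $K\times K$ matrix. It satisfies $\tilde Q\preceq Q$, $\|\tilde Q\|\le L^2$ and $\operatorname{tr}\tilde Q\ge K-1$.

At least $(K/L-1)/L^2$ of its diagonal entries are therefore at least $1-1/L$. Each row has at most $L^6$ entries exceeding $1/L$ in absolute value. Greedy selection gives at least $K/L^{10}$ indices, all different from $k$, such that any two of them satisfy
$$\mathbb E(\omega_i-\omega_j)^2\ge\tilde Q_{ii}+\tilde Q_{jj}-2\tilde Q_{ij}\ge2-4/L.$$

Split these indices into $m=\lceil L\rceil$ groups, each of size at least $K/L^{12}$. Let $j_a$ maximise $\omega_j$ in group $a$, and take $F=\frac1m\sum_a(e_k-e_{j_a})$.

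The expected maximum of $N$ independent standard Gaussians has square $2\log N-O(\log\log N)$. The Sudakov–Fernique inequality therefore gives $\mathfrak g^2\ge2L-O(\log L)$. Meanwhile
$$\langle F,XF\rangle\le1+\tfrac1m+\theta D\le1+\tfrac{11}L.$$
This proves validity. By Proposition 12, the data are whp inseparable for $\alpha>r/(2L-C_1\log L)$.

It remains to compare this bound with $\alpha_K$. Applying it to random labels gives $\delta_K\ge2L-C_1\log L$. Conversely, a vector can be moved into $\mathcal C_k$ by raising its $k$-th coordinate and recentring. For independent standard Gaussians $\xi_j$, this gives
$$\delta_K\le\mathbb E\big(\max_{j\ne k}\xi_j-\xi_k\big)^2\le2L+2.$$
These two bounds prove (b), and also that $\alpha_K\sim K/(2\log K)$. ∎
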